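# Private Multi-Group Aggregation with Secret Keys: The Optimal Error per Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private multi-group aggregation (PMGA) when the users and the server may share arbitrary correlated keys in advance. Each of $n$ users belongs to one of $k$ groups, holds a value of magnitude at most $m$, and sends one message. The server estimates the sum in every group. A user's group must stay $\epsilon$-differentially private even if a constant fraction of the users collude with the server.

We show that the optimal relative mean square error with $B$ bits in total is $\Theta(m^2k\,h(\epsilon)/B)$, where $h(\epsilon)$ is the entropy of a geometric distribution with ratio $e^{-\epsilon}$. This holds for $\epsilon\le\ln k$, from a minimum budget that does not depend on $n$ up to order $k\,h(\epsilon)$ bits per user. Thus the error falls only in inverse proportion to the message length, although a user's data occupies just $\log(2km)$ bits. The lower bound allows arbitrary keys, encoders and estimators. It follows from a bound on Fisher information per bit that holds for every statistical model on a finite alphabet.

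**Index Terms.** Differential privacy, secure aggregation, correlated randomness, Fisher information.

## I. Introduction

In the PMGA problem of Naim, D'Oliveira and El Rouayheb [1], a server wants the sum of the values held by each of several groups of users, without learning who belongs to which group. A health agency, for instance, may want to total the side effects reported under each of $k$ diagnoses while learning nobody's diagnosis.

The Query and Aggregate (Q&A) scheme of [1] moves most of the communication into queries that are assigned offline. A user's answer then has a length that does not depend on $k$. That paper leaves open the best accuracy achievable for a given privacy level and total communication cost.

We answer this question in a model where the offline phase is unrestricted, so that it may also distribute secret and correlated keys. Keys change the problem considerably. They let the users' noise cancel, and the error need no longer grow with $n$. The usual way to obtain this cancellation is to send a masked vector with $k$ entries. This appears wasteful, since a user's data is a vector with one nonzero entry. Without privacy, that sparsity lets each additional bit per user halve the error.

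One may therefore hope that better keys, or nonlinear encoders, would combine noise cancellation with answers of about $\log k$ bits. We prove that they cannot, and we find how much a bit is worth at each privacy level.

### A. Related Work

When all shared randomness is public, the trade-offs are well understood. Minimax rates under local differential privacy were found in [2], and under joint privacy and communication constraints in [3]. Barnes, Han and Özgür [4] showed that the Fisher information in a $b$-bit message grows at most like $2^b$, and at most like $b$ if the score is sub-Gaussian. Sparse data attains the exponential growth. Bounds under local privacy appear in [5]. These results do not settle the keyed problem. Messages built from correlated keys are dependent, and conditioning on the keys to make them independent also removes their privacy.

Cancelling masks underlie secure aggregation [6]–[8]. The cost of exact summation with bounded leakage is studied in [9]. Correlated local noise can match the accuracy of a trusted curator [10], [11]. The converses in those two works concern real-valued additive noise and do not restrict the message length.

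The closest lower bounds are those of Chen, Choquette-Choo, Kairouz and Suresh [12], and of Chen, Özgür, Cormode and Bharadwaj [13]. In [12] the server sees only the sum of the messages in a finite group. In [13], secure frequency estimation is shown to need long messages under two assumptions: the messages reveal nothing beyond the sum, and too small a set of messages reveals nothing at all. Differential privacy implies neither assumption, and Q&A satisfies neither. Our lower bound uses only differential privacy.

### B. Contributions

Our main contribution is a lower bound for all one-message schemes with an arbitrary offline phase and a constant fraction of colluding users. A keyed version of Q&A matches it up to a constant factor (Theorem 1). The lower bound comes from a general inequality for Fisher information (Theorem 2). For schemes that tolerate no collusion, we prove a weaker bound that still excludes exponential decay of the error (Theorem 4).

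The proofs adapt three existing tools: entropy increments of random walks [14], [15], the dual norm of a Dirichlet form [16], and conditioning on a random set of variables [17], [18]. Our scheme combines sketching [19], unary encoding [20], and a server key that cancels the masks [6].

### C. Paper Organization

Section II defines the model and Section III states the main results. Section IV explains the lower bound, and Section V gives the matching scheme. Section VI compares the result with other trust models, and Section VII concludes. The proofs are in the appendices.

### D. Notation

We write $[n]=\{1,\dots,n\}$, and $e_g$ for the $g$th standard basis vector. For $J\subseteq[n]$ we write $X_J=(X_j)_{j\in J}$, and $X_{-i}$ omits the index $i$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Entropies and $\log$ are in bits unless stated otherwise. Define

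$$
\omega(\lambda):=\log\Big(1+\frac1\lambda\Big)+\frac{\log(1+\lambda)}{\lambda},
\qquad h(\epsilon):=\omega(e^\epsilon-1).
$$

Here $\omega(\lambda)$ is the entropy of a geometric variable on $\{0,1,\dots\}$ with mean $1/\lambda$. We have $h(\epsilon)=\Theta(\log(2/\epsilon))$ for $\epsilon\le1$, and $h(\epsilon)=\Theta(\epsilon e^{-\epsilon})$ for $\epsilon\ge1$.

## II. Problem Formulation

User $i\in[n]$ has a group $G_i\in[k]$, where $k\ge2$, and a value $V_i\in\{\pm1,\dots,\pm m\}$. As in [1], the users are i.i.d., with unknown group probabilities $\theta_g$ and unknown value distributions $p_g$. We write the user's data as $X_i=V_ie_{G_i}$. The server wants $\mathbf S=\sum_iX_i$.

In the offline phase the server receives a key $K_0$ and user $i$ receives a key $K_i$. The keys are independent of the data. Their sizes and their joint distribution, on standard Borel spaces, are otherwise arbitrary. They include all public queries and private coins.

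User $i$ then sends one answer $A_i=f_i(X_i,K_i)$. The server computes an estimate $\hat{\mathbf S}$ from its view

$$
T=(K_0,A_1,\dots,A_n).
$$

A scheme is judged on three criteria.

**(i) Communication.** For each $i$ and each value of $K_0$, the possible answers of user $i$ form a prefix-free set of binary strings. A silent user sends the empty string. The scheme has *total cost* at most $B$ if the expected total length of the answers is at most $B$ for every $(p,\theta)$. In particular,

$$
\sum_iH(A_i\mid K_0)\le B. \tag{1}
$$

**(ii) Accuracy.** The relative mean square error is

$$
\mathcal E=\sup_{p,\theta}\ n^{-2}\,\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2 .
$$

**(iii) Privacy.** As is standard in secure aggregation [7], [8], [10], the server may obtain the keys of some users.

**Definition 1.** Let $\epsilon>0$ and $0<\gamma\le1$. A scheme is *$\epsilon$-private with collusion fraction $\gamma$* if the following holds for every user $i$ and every set $J\not\ni i$ with $|J|<\gamma n$. Whenever two data vectors $x,x'$ differ only at user $i$ and place that user in different groups,

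$$
\Pr\big((T,K_J)\in E\mid x\big)\le e^\epsilon\Pr\big((T,K_J)\in E\mid x'\big)
\quad\text{for every event }E.
$$

A scheme that meets the privacy definition of [1] for every $p$ satisfies Definition 1 with $\gamma=1$. Privacy against the server alone is the case $\gamma=1/n$.

We denote by $\mathcal E^*(B)$ the infimum of $\mathcal E$ over all schemes of total cost at most $B$ that satisfy Definition 1.

## III. Main Results

***The Optimal Trade-off.*** Our first result determines $\mathcal E^*(B)$.

**Theorem 1.** *Let $h=h(\epsilon)$.*

1. *If $k^2h\le B\le\gamma nkh/1444$, then*
$$
\mathcal E^*(B)\ \ge\ \frac{\gamma}{1444}\cdot\frac{m^2kh}{B}.
$$
2. *There is a universal constant $C$ such that, if $\epsilon\le\max\{1,\ln k\}$ and $Ck^2h/\min\{1,\epsilon^2\}\le B\le nkh$, then for every $\gamma$,*
$$
\mathcal E^*(B)\ \le\ C\,\frac{m^2kh}{B}.
$$

For any fixed collusion fraction, the two bounds agree up to a constant factor, uniformly in $n$, $k$, $m$, $\epsilon$ and $B$. In their common range, the order of the optimal error depends on the total number of bits and not on the number of users who send them.

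***Fisher Information per Bit.*** The lower bound is an instance of a general inequality. Let the $X_i$ be i.i.d. from $\nu=\nu_\mu$, a member of a differentiable family of full-support distributions on any finite set. Let $\mathsf F_X$ and $\mathsf F_T$ be the Fisher information matrices about $\mu$ of one sample and of the server's view.

**Theorem 2.** *Consider a scheme that satisfies (1). Suppose that, for every $i$, every $J\not\ni i$ with $|J|<\gamma n$, and every $x$,*

$$
\left|\frac{\Pr(X_i=x\mid T,K_J,X_J)}{\nu(x)}-1\right|\le\lambda\quad\text{almost surely.}\tag{2}
$$

*Then*

$$
\operatorname{tr}\mathsf F_T\ \le\ \frac1\gamma\left(\frac{80\,B}{\omega(\lambda)}\,\|\mathsf F_X\|+\operatorname{tr}\mathsf F_X\right).
$$

Ordinary $\epsilon$-differential privacy against these coalitions gives (2) with $\lambda=e^\epsilon-1$, and then $\omega(\lambda)=h(\epsilon)$. The last term is the information in a single sample. So privacy makes Fisher information grow at most linearly with communication in every such model, with no assumption on the tails of the score.

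***Comparison.*** In the high privacy regime, keys reduce the price of privacy from $1/\epsilon^2$ to $\log(1/\epsilon)$, and no further. In the low privacy regime they improve the error per bit by at most a constant factor. Section VI gives the details.

## IV. The Lower Bound

The proof has two steps. The first concerns a single user, and the second reduces an arbitrary scheme to that case. We illustrate the first step with an example, which is not used in the proofs.

### A. Example: One User with an Additive Mask

Let $m=1$, and let the user send $A=N+X$ for a secret mask $N\in\mathbb Z^k$. Anyone who knows the scheme can perform the following experiment. Given an answer, draw an explanation $(N,X)$ from the posterior distribution. Keep $N$, replace $X$ by a fresh input, and compute the new answer. Repeating this gives a stationary random walk on the set of answers.

If $N=0$, the explanation is always correct. Each step removes the previous input, so the walk remembers only one input.

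If the answer is private, the input that is removed is nearly unrelated to the one last added. Inputs then accumulate. For small $\epsilon$, each coordinate wanders a distance of order $1/\epsilon$, so the answer has entropy of order $k\log(1/\epsilon)$. A private answer thus has to be long enough to store many inputs, although it is only ever used to send one.

### B. The General Bound

The same walk exists for every encoder. If $X'$ is a fresh copy of $X$, then $A=f(X,K)$ and $A'=f(X',K)$ are exchangeable, and $A'$ is independent of $X$. The next lemma uses only these facts and privacy.

**Lemma 1.** *Let $X\sim\nu$ have full support on a finite set. Let $(A,A')$ be an exchangeable pair of discrete random variables with $H(A)<\infty$. Suppose that $X$ is independent of $A'$ and that, for all $x$,*

$$
\left|\frac{\Pr(X=x\mid A)}{\nu(x)}-1\right|\le\lambda\quad\text{almost surely.}
$$

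*Let $U=u(X)$ be a mean-zero vector whose covariance matrix has norm at most $\sigma^2$. Then every bounded vector-valued function $\psi$ satisfies*

$$
\big(\mathbb E\langle\psi(A),U\rangle\big)^2\ \le\ \frac{20\,\sigma^2H(A)}{\omega(\lambda)}\ \mathbb E\|\psi(A)-\psi(A')\|^2 .
$$

*Proof.* See Appendix A.

The lemma says that an estimate which follows a user's input through a short private answer must fluctuate strongly when that input is resampled. If the estimate is a sum of one term per user, these fluctuations add up to a large error.

A general estimator could instead let many users share the same fluctuation. To exclude this, we reveal the users' keys one at a time. Large fluctuations force the Fisher information per remaining user to increase at a rate proportional to its square. That quantity is bounded, so it must have been small at the start. Appendix B proves Theorem 2 in this way, and Appendix C deduces part 1 of Theorem 1.

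## V. The Keyed Query and Aggregate Scheme

The scheme has two integer parameters, the number $n'\le n$ of active users and the number $\ell\le k$ of buckets. The other users are silent. Split the groups into $\ell$ buckets of size at most $d=\lceil k/\ell\rceil$. Let $\mathrm{Lap}(s)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-s|z|}$.

**1) Queries.** Active user $i$ and the server share a matrix $Q_i\in\{0,\pm1\}^{\ell\times k}$. Column $g$ has one nonzero entry, which lies in the row of the bucket containing $g$. All these entries are independent uniform signs.

**2) User's Answer.** The user rounds $V_i/m$ without bias to $\tilde V_i\in\{\pm1\}$, and computes

$$
Y_i=\tilde V_i\,Q_ie_{G_i}\in\{\pm e_1,\dots,\pm e_\ell\}.
$$

The user then applies a secret mask $N_i$. Masks are independent across users.

- If $\epsilon\le1$, the mask has $\ell$ independent $\mathrm{Lap}(\epsilon/4)$ entries, and $A_i=Y_i+N_i$. Put $D(a)=a$ and $\alpha=1$.
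- If $\epsilon>1$, the mask has $2\ell$ independent Bernoulli$(\beta)$ entries, indexed by $y\in\{\pm e_1,\dots,\pm e_\ell\}$, where $\beta=1/(1+e^{\epsilon-1/2})$. The answer is the mask with entry $Y_i$ replaced by a fair coin. Put $D(a)=\sum_ya(y)\,y$ and $\alpha=\frac12-\beta$.

In both cases the answer is encoded with a Shannon code for the distribution of the mask.

**3) Server's Estimation.** Besides the queries, the server's key contains the single vector

$$
Z=L-\sum_{i\le n'}Q_i^\top D(N_i).
$$

Here $L$ has $k$ independent $\mathrm{Lap}(s)$ entries, with $s=\min\{1,\epsilon\}/(4d)$, and is given to no party. The estimate is

$$
\hat{\mathbf S}=\frac{mn}{\alpha n'}\Big(Z+\sum_{i\le n'}Q_i^\top D(A_i)\Big).
$$

**Theorem 3.** *Let $\ell_0=1$ if $\epsilon\le1$, and $\ell_0=\lfloor e^\epsilon\rfloor$ otherwise. For $\ell_0\le\ell\le k$, the scheme has the following properties, with universal implied constants.*

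1. *Its total cost is $O(n'\ell\,h(\epsilon))$.*
2. *It satisfies Definition 1 with $\gamma=1$, also for pairs of inputs in the same group.*
3. *Its relative mean square error is*
$$
O\left(\frac{m^2k}{n'\ell}+\frac{m^2k^3}{\min\{1,\epsilon^2\}\,(n'\ell)^2}\right).
$$

*Proof.* See Appendix D, which also deduces part 2 of Theorem 1.

**Remark 1** (Large alphabets). Mapping the values to a smaller alphabet is suggested as future work in [1]. In the range of Theorem 1, two symbols suffice for order optimality.

**Remark 2** (Histograms). Private frequency estimation has the same optimal rate, $\Theta(kh(\epsilon)/B)$. It is the special case $V_i=1$ of PMGA. Conversely, a private histogram over $2k$ symbols solves PMGA with $m=1$ and at most twice the error.

## VI. Comparison with Other Trust Models

**Public queries.** For $\epsilon\le1$, the Q&A scheme of [1], tuned to be private for every $p$, has error $\Theta(m^4k\log(2m)/(\epsilon^2B))$ at its cost $B=n\log(2m)$. The factor $1/\epsilon^2$ is unavoidable under local privacy [2], [5]. Theorem 1 replaces it by $\log(2/\epsilon)$. It also shows that, for fixed $m$, $\epsilon$ and $\gamma$, Q&A has the optimal order of error per bit even among keyed schemes.

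For $m=1$ and $1\le\epsilon\le\ln k$, locally private frequency estimation attains error $O(ke^{-\epsilon}/n)$ with $O(\epsilon)$ bits per user [3]. This already meets our lower bound. In this regime the benefit of keys is that the same error per bit remains available when each user sends more bits.

**No privacy.** Without privacy, $\lceil\log(2km)\rceil$ bits per user give the exact aggregate. With privacy, fixed $m$, $\epsilon$ and $\gamma$, and large $k$ and $n$, that many bits improve on Q&A by only a factor of order $\log k$.

**No collusion.** Theorem 1 gives little when $\gamma=1/n$. The following bound on the error of the worst group shows that the exponential gain is lost in this case too.

**Theorem 4.** *For every $\epsilon>0$ there is a constant $c_\epsilon>0$ with the following property. If a scheme is $\epsilon$-private against the server alone and has total cost at most $nb$, where $1\le b\le c_\epsilon k$, then*

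$$
\sup_{p,\theta}\ \max_g\ \mathbb E\big(\hat{\mathbf S}(g)-\mathbf S(g)\big)^2\ \ge\ c_\epsilon\,\frac{m^2n}{b^2}.
$$

*Proof.* See Appendix E.

For comparison, take $m=1$ and $\epsilon\le1$. Run the scheme of Section V with $n'=n$ and $d=k$, assigning each group to a uniform bucket independently for each user. Every group then has mean square error at most $n/\ell+32k^2/\epsilon^2$. For fixed $\epsilon$, large $n$ and $b$ above a constant, this is $O(n/b)$. Without collusion, a factor of $b$ therefore remains between our bounds.

## VII. Conclusion

We found the order of the optimal PMGA error for a given privacy level and total communication cost, over all one-message schemes that tolerate a constant fraction of colluding users. Correlated keys can cancel the privacy noise, but they cannot recover the savings that sparse data allows without privacy.

Three questions remain: the exact leading constant, the extension of Theorem 1 to approximate differential privacy, and whether its factor $\gamma$ can be removed. Our lower bounds do not cover several online rounds, a trusted shuffler, or computational privacy.

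## Appendix A. A Single User: Proof of Lemma 1

The ratio $H(A)/\omega(\lambda)$ does not depend on the base of the logarithm, so this appendix uses nats. Write $H=H(A)$, and let $P_A$ be the law of $A$.

Put $(A_{-1},A_0)=(A',A)$. Continue with $A_1,A_2,\dots$ as a Markov chain, using fresh randomness and the transition kernel $R$ of $A$ given $A'$. By exchangeability the chain is stationary and reversible. Acting on the first argument, $R$ is a self-adjoint contraction of $L^2(P_A\otimes\nu)$. Inner products and norms of functions below refer to this space.

Define

$$
\pi(a,x)=\frac{\Pr(X=x\mid A=a)}{\nu(x)}-1,\qquad c_t=\|R^t\pi\|^2 .
$$

Each $R^t\pi$ has mean zero in either argument and is bounded by $\lambda$ in absolute value. By reversibility,

$$
\Pr(X=x\mid A_t=a)=\nu(x)\big(1+R^t\pi(a,x)\big).\tag{3}
$$

Steps 1–3 prove that

$$
\sum_{t\ge0}c_t\le\frac{20H}{\omega(\lambda)}.\tag{4}
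$$

**1) Entropy increments.** Let $H_t=H(A_t\mid A_0)\le H$. The Markov property g$$
I(X;A_t\mid A_{-1})\le H(A_t\mid A_{-1})-H(A_t\mid A_0)=H_{t+1}-H_t .
$$

Since $X$ is independent of $A_{-1}$, the left side equals $I(X;A_{-1},A_t)$. Summing,

$$
\sum_{t\ge0}I(X;A_{-1},A_t)\le H.\tag{5}
$$

**2) The case $\lambda\ge1/4$.** For $-1\le z\le\lambda$,

$$
(1+z)\ln(1+z)-z=z^2\int_0^1\frac{1-v}{1+vz}\,dv
\ \ge\ z^2\int_0^1\frac{1-v}{1+v\lambda}\,dv
\ \ge\ z^2\,\frac{\ln(1+\lambda)}{2\lambda}.
$$

The last step is Chebyshev's integral inequality for two decreasing functions. With (3), this gives

$$
I(X;A_t)\ge\frac{\ln(1+\lambda)}{2\lambda}\,c_t .
$$

Also $\ln(1+1/\lambda)\le1/\lambda\le5\ln(1+\lambda)/\lambda$, so $\omega(\lambda)\le6\ln(1+\lambda)/\lambda$. Now (5) implies (4).

**3) The case $\lambda<1/4$.** Let $M=\lfloor1/\lambda\rfloor$. Fix $t\ge0$, and set

$$
f=\sum_{j=0}^{M(t+1)-1}R^{t+2j}\pi,
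\qquad
C_t=\langle f,R^t\pi\rangle=\sum_{j=t}^{t+M(t+1)-1}c_j .
$$

Then $|f|\le M(t+1)\lambda\le t+1$. Hence

$$
F=\frac{f(A_t,X)-(R^{t+1}f)(A_{-1},X)}{2(t+1)}
$$

satisfies $|F|\le1$. By (3) and the independence of $X$ and $A_{-1}$,

$$
\mathbb EF=\frac{C_t}{2(t+1)}.
$$

Let $\mathbb E_0$ denote expectation when $X$ is made independent of $(A_{-1},A_t)$. Then $\mathbb E_0F=0$, and

$$
\mathbb E_0F^2=\frac{\langle f,(I-R^{2t+2})f\rangle}{4(t+1)^2}\le\frac{C_t}{4(t+1)} .
$$

The inequality follows from the spectral theorem for $R^2$. Indeed, for $q\in[0,1]$ and $w=\sum_{j<M(t+1)}q^j$, we have $(1-q)w\le1$ and $1-q^{t+1}\le(t+1)(1-q)$. Therefore $q^tw^2(1-q^{t+1})\le(t+1)q^tw$.

The variational formula for relative entropy, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives

$$
I(X;A_{-1},A_t)\ \ge\ \mathbb EF-\ln\mathbb E_0e^F\ \ge\ \frac{C_t}{4(t+1)}.\tag{6}
$$

The term $c_j$ occurs in $C_t$ exactly when $(j+2)/(M+1)\le t+1\le j+1$. For $j\ge M$, the sum of $1/(t+1)$ over this range is at least

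$$
\ln\frac{j+2}{\lceil(j+2)/(M+1)\rceil}\ \ge\ \ln\frac{M+1}{2}\ \ge\ \frac12\ln\frac1\lambda .
$$

So (5) and (6) yield $\sum_{j\ge M}c_j\le8H/\ln(1/\lambda)$.

For the remaining terms, let $a^*$ be a most likely value of $A$. Since $\pi(\cdot,x)$ has mean zero,

$$
c_j\le c_0\le\|\pi-\pi(a^*,\cdot)\|^2\le4\lambda^2\big(1-P_A(a^*)\big)\le4\lambda^2H .
$$

Thus $\sum_{j<M}c_j\le4\lambda H\le2H/\ln(1/\lambda)$. Finally, $\omega(\lambda)\le\ln(1/\lambda)+\lambda+1\le2\ln(1/\lambda)$. This proves (4).

**4) Duality.** Let $\varphi(a,x)=\langle\psi(a),u(x)\rangle$. Since $U$ has mean zero, $\mathbb E\langle\psi(A),U\rangle=\langle\varphi,\pi\rangle$. The Cauchy–Schwarz inequality in the spectral representation of $R^2$ gives

$$
\langle\varphi,\pi\rangle^2\le\langle\varphi,(I-R^2)\varphi\rangle\sum_{t\ge0}c_t .
$$

Moreover $I-R^2\preceq2(I-R)$, and

$$
2\langle\varphi,(I-R)\varphi\rangle
=\mathbb E\sum_x\nu(x)\langle\psi(A)-\psi(A'),u(x)\rangle^2
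\le\sigma^2\,\mathbb E\|\psi(A)-\psi(A')\|^2 .
$$

Together with (4), this proves the lemma. ∎

**Conditional form.** Suppose that the hypotheses hold conditionally on a variable $W$, with the same $\nu$ and $\lambda$. Apply the lemma for each value of $W$, and then Cauchy–Schwarz over $W$. This gives

$$
\big(\mathbb E\langle\psi(W,A),U\rangle\big)^2
\le\frac{20\sigma^2H(A\mid W)}{\omega(\lambda)}\,\mathbb E\|\psi(W,A)-\psi(W,A')\|^2.\tag{7}
$$

## Appendix B. Fisher Information: Proof of Theorem 2

Let $U_j=\nabla_\mu\ln\nu_\mu(X_j)$. These vectors are i.i.d. and bounded, with mean zero and covariance $\mathsf F_X$. The channel from the data to $T$ does not depend on $\mu$, so the score of $T$ is $\mathbb E[\sum_jU_j\mid T]$.

**1) Revealing the users.** Order the users uniformly at random, independently of everything else. Let $J_t$ be the set of the first $t$ users. Let $\mathcal F_t$ be generated by the order and by $(T,K_{J_t},X_{J_t})$. Define

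$$
\Phi_t=\mathbb E\Big[\sum_{j\notin J_t}U_j\ \Big|\ \mathcal F_t\Big],
\qquad
r_t=\frac{\mathbb E\|\Phi_t\|^2}{n-t},
$$

with $r_n=0$. Then $\operatorname{tr}\mathsf F_T=nr_0$, and $r_t\le\operatorname{tr}\mathsf F_X$ by Jensen's inequality.

Let $i$ be the user in position $t+1$. The vector $\Phi_t$ depends on the order only through the set $J_t$, and $i$ is uniform outside that set. Hence

$$
\mathbb E\langle\Phi_t,U_i\rangle=r_t,
\qquad
\mathbb E\langle\Phi_t,\Phi_{t+1}\rangle
=\mathbb E\Big\langle\Phi_t,\sum_{j\notin J_{t+1}}U_j\Big\rangle=(n-t-1)r_t .
$$

Expanding the square gives

$$
\mathbb E\|\Phi_t-\Phi_{t+1}\|^2=r_t+(n-t-1)(r_{t+1}-r_t).\tag{8}
$$

**2) Applying the lemma.** Fix $t<\gamma n$. Let $W$ consist of the order and $(K_0,A_{-i},K_{J_t},X_{J_t})$. Then $\Phi_t=\psi(W,A_i)$ for a bounded function $\psi$. Let $X_i'$ be an independent copy of $X_i$, and put $A_i'=f_i(X_i',K_i)$.

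The input $X_i$ is independent of $(W,K_i,X_{-i})$. This has two consequences.

First, given $W$, the pair $(A_i,A_i')$ is exchangeable, and $X_i$ has law $\nu$ and is independent of $A_i'$. With (2), all the hypotheses of (7) hold. Since $i$ is uniform on $[n]$, (1) gives $H(A_i\mid W)\le B/n$.

Second, $\mathcal F_{t+1}$ is generated by $(W,K_i,X_i)$, so $\Phi_{t+1}$ is a function of $(W,K_i)$ alone. Given $(W,K_i)$, the answers $A_i$ and $A_i'$ are i.i.d. Therefore

$$
\mathbb E\|\psi(W,A_i)-\psi(W,A_i')\|^2
=2\,\mathbb E\big\|\Phi_t-\mathbb E[\Phi_t\mid W,K_i]\big\|^2
\le2\,\mathbb E\|\Phi_t-\Phi_{t+1}\|^2 .
$$

Put $\kappa=40\|\mathsf F_X\|B/(n\,\omega(\lambda))$. By (7) and (8),

$$
r_t^2\le\kappa\big(r_t+(n-t-1)(r_{t+1}-r_t)\big),\qquad0\le t<\gamma n.\tag{9}
$$

**3) Solving the recursion.** We must show that $nr_0\le(2n\kappa+\operatorname{tr}\mathsf F_X)/\gamma$. This is immediate if $r_0\le2\kappa$, so assume $r_0>2\kappa$.

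Whenever $r_t>2\kappa$, inequality (9) forces $\kappa>0$, $t<n-1$, and

$$
r_{t+1}\ge r_t+\frac{r_t^2}{2n\kappa}.
$$

By induction this holds for every $t<\gamma n$. For these $t$,

$$
\frac1{r_t}-\frac1{r_{t+1}}\ \ge\ \frac1{2n\kappa+r_t}\ \ge\ \frac1{2n\kappa+\operatorname{tr}\mathsf F_X}.
$$

There are at least $\gamma n$ such values of $t$. Summing gives $1/r_0\ge\gamma n/(2n\kappa+\operatorname{tr}\mathsf F_X)$, as required. ∎

## Appendix C. The Lower Bound: Proof of Theorem 1, Part 1

**1) The family.** For $\mu\in[-\frac12,\frac12]^k$, let the groups be uniform, and let $p_g(\pm m)=(1\pm\mu_g)/2$. Then $\mathsf F_X$ is diagonal with entries $1/(k(1-\mu_g^2))$. Hence $\|\mathsf F_X\|\le4/(3k)$ and $\operatorname{tr}\mathsf F_X\le4/3$.

**2) Privacy.** Fix the data of all users other than $i$. By Definition 1, the likelihoods of two inputs in different groups differ by a factor of at most $e^\epsilon$. For two inputs in the same group the factor is at most $e^{2\epsilon}$, by passing through another group.

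The groups other than that of $x$ have total probability at least $1/2$. So the ratio of the posterior probability of $x$ to its prior probability lies in

$$
\big[\,e^{-2\epsilon},\ \min\{e^{2\epsilon},2e^\epsilon\}\,\big].\tag{10}
$$

This remains true after averaging over any of the other users' data. Treating $e^\epsilon\le2$ and $e^\epsilon\ge2$ separately, we see that (2) holds with $\lambda=3(e^\epsilon-1)$.

As a function of $1/\lambda$, the entropy $\omega$ is concave and vanishes at zero, so $\omega(\lambda)\ge h/3$. Theorem 2 now gives, for every $\mu$,

$$
\operatorname{tr}\mathsf F_T\le\frac1\gamma\Big(\frac{320B}{kh}+\frac43\Big).
$$

**3) Estimation.** Give the coordinates of $\mu$ independent priors with density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. The van Trees inequality [21] states that every estimator based on $T$ satisfies

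$$
\mathbb E(\hat\mu_g-\mu_g)^2\ge\frac1{\mathbb E(\mathsf F_T)_{gg}+4\pi^2},
$$

where the expectations include the prior. Its regularity conditions hold because the likelihood is a polynomial in $\mu$.

Take $\hat\mu=k\hat{\mathbf S}/(nm)$, sum over $g$, and use the convexity of $1/z$. This gives

$$
\mathbb E\Big\|\frac{\hat{\mathbf S}}{nm}-\frac\mu k\Big\|^2
\ \ge\ \frac1{\mathbb E\operatorname{tr}\mathsf F_T+4\pi^2k}
\ \ge\ \frac{\gamma kh}{361B}.
$$

In the last step, $B\ge k^2h$ gives $\frac43+4\pi^2k\le41B/(kh)$.

We also have $\mathbb E\|\mathbf S/(nm)-\mu/k\|^2\le1/n$. By the triangle inequality in $L^2$,

$$
\frac{\sqrt{\mathcal E}}m\ \ge\ \frac1{19}\sqrt{\frac{\gamma kh}B}-\frac1{\sqrt n}
\ \ge\ \frac1{38}\sqrt{\frac{\gamma kh}B},
$$

where the second step uses $B\le\gamma nkh/38^2$. ∎

## Appendix D. The Keyed Scheme: Proof of Theorem 3

For both masks, $D(A_i)-D(N_i)=\zeta_iY_i$, where $|\zeta_i|\le1$ and $\zeta_i$ has mean $\alpha\ge0.12$ given $(X_i,Q_i,Y_i)$. Hence

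$$
\hat{\mathbf S}=\frac{mn}{\alpha n'}\Big(L+\sum_{i\le n'}\zeta_iQ_i^\top Y_i\Big).\tag{11}
$$

The vector $Q_i^\top Y_i$ has at most $d$ nonzero entries, each equal to $\pm1$. Its mean given $X_i$ is $X_i/m$. We also use that $\mathrm{Lap}(s)$ has variance at most $2/s^2$ and entropy at most $\log(e(1+2/s))$.

**1) Communication.** Let $P_N$ be the law of a mask. In both cases $P_N(A_i)\ge e^{-\epsilon}P_N(N_i)$. The expected codeword length is therefore at most $H(N_i)+1+2\epsilon$.

The entropy $H(N_i)$ is $O(\ell\log(2/\epsilon))$ for $\epsilon\le1$, and $O(\ell\epsilon e^{-\epsilon})$ for $\epsilon>1$. Since $\ell\ge\ell_0$, also $1+2\epsilon=O(\ell h)$. The total cost is thus at most $C_0n'\ell h$ for a universal constant $C_0\ge1$.

**2) Privacy.** The view does not depend on the data of silent users. For an active user $i$, give the server the data and keys of all other users. By (11), the rest of its view is equivalent to $Q_i$ and the pair

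$$
\big(A_i,\ L+\zeta_iQ_i^\top Y_i\big).
$$

Changing $X_i$ changes the probability of any answer by a factor of at most $e^{\epsilon/2}$ if $\epsilon\le1$, and at most $(1-\beta)/\beta=e^{\epsilon-1/2}$ if $\epsilon>1$.

Given $(X_i,K_i)$, the second component is $L$ shifted by an integer vector of $\ell_1$-norm at most $d$. Its probabilities are within a factor $e^{\pm sd}$ of those of $L$. This adds at most $2sd=\min\{1,\epsilon\}/2$ to the privacy loss, for a total of $\epsilon$.

**3) Accuracy.** By (11), $\mathbb E\hat{\mathbf S}=\mathbb E\mathbf S$. The terms in (11) are independent, and $\mathbb E\|\mathbf S-\mathbb E\mathbf S\|^2\le nm^2$. Therefore

$$
\mathcal E\le\frac{2m^2}{\alpha^2}\Big(\frac d{n'}+\frac{2k}{(sn')^2}\Big)+\frac{2m^2}n .
$$

Substituting $d\le2k/\ell$ proves Theorem 3. ∎

**Proof of Theorem 1, part 2.** Put $z=B/(C_0h)$. If $C\ge C_0$, the assumptions give $k^2/\min\{1,\epsilon^2\}\le z\le nk$ and $\ell_0\le k$.

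If $z\le n\ell_0$, take $\ell=\ell_0$ and $n'=\lfloor z/\ell_0\rfloor$. Otherwise take $n'=n$ and $\ell=\lfloor z/n\rfloor$. In both cases $z/2\le n'\ell\le z$. The cost is then at most $B$, and both error terms in Theorem 3 are $O(m^2k/z)$. ∎

## Appendix E. No Collusion: Proof of Theorem 4

Keys can no longer be revealed without harming privacy. We instead reveal a second answer from each of a few users, and bound the harm by the entropy of those answers.

Let $k'=\lfloor240b/\omega(4e^\epsilon)\rfloor+1$. Then $2\le k'\le k$ if $c_\epsilon$ is small enough. Let the groups be uniform on $[k']$ and the values uniform on $\{\pm m\}$. Keep only the first $k'$ coordinates, and rescale so that $m=1$. The law $\nu$ of $X_i$ then has mean zero and covariance $I/k'$. Put

$$
\Delta=\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2,
\qquad \bar b=b+2\log(2k'),
\qquad \tau=\frac1{1024\,\bar b}.
$$

We show that $\Delta>\tau n/64$. Some group then has mean square error at least $\Delta/k'=\Omega_\epsilon(n/b^2)$, which proves the theorem. Suppose instead that $\Delta\le\tau n/64$.

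**1) Second answers.** Let $X_j'$ be independent copies of the inputs. Put $A_j'=f_j(X_j',K_j)$ and $\Pi_j=(X_j,X_j',A_j')$. Order the users at random, with $J_t$ as in Appendix B.

Let $M_t$ be the conditional mean of $\mathbf S$ given the order and $(T,\Pi_{J_t})$. This is a martingale, so $\sum_t\mathbb E\|M_{t+1}-M_t\|^2\le\Delta$.

Now choose $t$ uniformly from $\{0,\dots,\lfloor\tau n\rfloor\}$, and let $i$ be the user in position $t+1$. Let $W$ consist of $t$, the order, and $(K_0,A_{-i},\Pi_{J_t})$. Write

$$
M_t=\psi(W,A_i),\qquad M_{t+1}=X_i+\Gamma,\qquad
\Gamma=\mathbb E[\mathbf S-X_i\mid W,X_i,A_i,X_i',A_i'].
$$

Swapping $(X_i,A_i)$ with $(X_i',A_i')$ preserves their joint law with $(W,\mathbf S-X_i)$, and so leaves $\Gamma$ unchanged. Hence $\psi(W,A_i')-X_i'-\Gamma$ has the same law as $M_t-M_{t+1}$. It follows that

$$
\xi:=\psi(W,A_i)-\psi(W,A_i')-(X_i-X_i')
\quad\text{satisfies}\quad
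\mathbb E\|\xi\|^2\le\frac{4\Delta}{\tau n}\le\frac1{16}.\tag{12}
$$

**2) Most inputs stay hidden.** For a fixed set $J$, the chain rule gives

$$
\sum_{j\notin J}I(X_j;\Pi_J\mid T,X_1,\dots,X_{j-1})\le H(\Pi_J\mid K_0).
$$

By (1), the right side averages to at most $t\bar b$ over sets of size $t$. So the term with $j=i$ and $J=J_t$ is at most $2\tau\bar b$ on average.

By (10), the posterior of $X_i$ given $(T,X_1,\dots,X_{i-1})$ is at most $2e^\epsilon\nu$. By Pinsker's inequality, also revealing $\Pi_{J_t}$ moves this posterior by at most $\sqrt{\tau\bar b}=1/32$ in expected total variation. Convexity lets us drop the conditioning on $X_1,\dots,X_{i-1}$, which gives

$$
\mathbb E\sum_x\big(\Pr(X_i=x\mid W,A_i)-2e^\epsilon\nu(x)\big)_+\le\frac1{32}.
$$

Given $W$, call $(x,a)$ *exposed* if $\Pr(X_i=x\mid W,A_i=a)>4e^\epsilon\nu(x)$. The last display shows that $(X_i,A_i)$ is exposed with probability at most $1/16$. Let $E$ be the event that neither $(X_i,A_i)$ nor $(X_i',A_i')$ is exposed. Then $\Pr(E^c)\le1/8$.

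**3) Applying the lemma.** Let $\tilde A=A_i$ on $E$, and $\tilde A=A_i'$ otherwise. The event $E$ is invariant under the swap, so $(\tilde A,A_i')$ is exchangeable given $W$. Moreover,

$$
\Pr(X_i=x,\tilde A=a\mid W)\le(4e^\epsilon+1)\,\nu(x)\Pr(\tilde A=a\mid W).
$$

Thus (7) applies with $U=X_i$, $\sigma^2=1/k'$, $\lambda=4e^\epsilon$ and $H(\tilde A\mid W)\le b$.

The variable $\langle X_i-X_i',X_i\rangle$ has mean $1$ and is at most $2$. Also $\mathbb E\langle\psi(W,A_i'),X_i\rangle=0$. With (12), these facts give

$$
\mathbb E\langle\psi(W,\tilde A),X_i\rangle
=\mathbb E\big[\mathbf 1_E\langle X_i-X_i'+\xi,X_i\rangle\big]
\ge1-\tfrac14-\tfrac14=\tfrac12 .
$$

On the other hand,

$$
\mathbb E\|\psi(W,\tilde A)-\psi(W,A_i')\|^2\le\big(\sqrt2+\tfrac14\big)^2<3 .
$$

So (7) gives $\frac14\le60b/(k'\omega(4e^\epsilon))$. This contradicts the choice of $k'$. ∎
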